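\documentclass[aps,prl,twocolumn]{revtex4}

\usepackage{amsmath,amssymb}

\begin{document}

\title{Vertex cover under negative degree correlations:\\
a sharp threshold for leaf removal on pure power-law networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study minimal vertex covers of random networks with the pure
power-law degree distribution $p_k\propto k^{-\gamma}$, $k\ge1$,
$\gamma>2$, and fixed correlations between the degrees of adjacent
vertices. V\'azquez and Weigt predicted that generalized leaf removal
is almost optimal when these correlations are negative. Taking
negative to mean negatively quadrant dependent, we prove that this
holds for all such networks if and only if $\gamma\ge4$. For
$\gamma<4$, arbitrarily weak negative correlations can force this
heuristic, and every local algorithm, to make an extensive expected
error. We also determine the size of the effect. Among correlations of
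small strength $\eta$ in total variation, the worst-case error per
vertex of the best local algorithm has the exact order
$\eta^{\gamma/(\gamma-1)}$. For $\gamma<4$ this order is attained by
negative correlations.
\end{abstract}

\maketitle

A broad degree distribution can make a hard optimization problem easy.
Finding a minimal vertex cover (VC) is NP-hard on power-law graphs in
the worst case~\cite{ferrante}. In a random network, however, the hubs
are adjacent to leaves and can safely be covered. This creates new
leaves, and the resulting leaf-removal process~\cite{karp,bauer} runs
until only a core is left. Liu {\it et al.} found that uncorrelated
networks with a pure power law have no extensive core for any exponent
$\gamma>2$~\cite{liu}. Jonckheere and S\'aenz gave a rigorous
optimality criterion and applied it for $\gamma>3$~\cite{jonckheere}.
Leaf removal has also been compared with linear programming and belief
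propagation~\cite{takabe}. These analyses all assume that adjacent
degrees are independent.

Real networks are correlated, and technological and biological ones
usually have negative correlations~\cite{pastor,newman}. The
consequences for percolation and epidemics have been studied in
detail~\cite{boguna,goltsev}. For VC, V\'azquez and Weigt~\cite{VW}
showed by a Bethe-Peierls calculation and by simulations that strong
{\it positive} correlations defeat generalized leaf removal (GLR).
They predicted that GLR stays almost optimal under {\it negative}
correlations. We know of no earlier proof or refutation of this
prediction, nor of a bound on how much correlation is needed for a
given error.

Here we answer both questions for the degree distribution of
Ref.~\cite{VW}, with negative correlation understood as negative
quadrant dependence. The prediction holds for $\gamma\ge4$ and fails
for every $2<\gamma<4$. In the latter range, weak negative
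correlations can be as harmful to local algorithms as any correlations
of the same strength, up to a constant factor. Our lower bounds are
unconditional. They apply to GLR and to local algorithms, not to all
polynomial-time algorithms.

Fix $\gamma>2$, and let $p_k=k^{-\gamma}/\zeta(\gamma)$ for $k\ge1$,
with mean $c$. An end of a random edge has degree $k$ with probability
$q_k=kp_k/c=k^{1-\gamma}/\zeta(\gamma-1)$. Put
$Q_k=\sum_{l\ge k}q_l$. A {\it mixing matrix} is a symmetric array
$e_{kl}\ge0$ with $\sum_le_{kl}=q_k$, and $P_{kl}=e_{kl}/q_k$ is its
matrix of conditional probabilities. Our indices are full degrees
rather than excess degrees.

The network $G$ has $N$ vertices, of which $N_k$ carry $k$ half-edges.
The half-edges are paired uniformly at random, subject to the
condition that $M_{kl}$ of those at degree $k$ lead to degree $l$.
Loops and repeated edges are erased. We allow any consistent integers
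with $N_k/N\to p_k$ and $M_{kl}/N\to c\,e_{kl}$, where $e$ is fixed as
$N\to\infty$. The usual exploration of half-edges shows that the
neighborhood of a random vertex converges in law to a tree. Its root
has degree distribution $p$, and the children of a vertex of degree
$k$ have independent degrees with distribution $P_{k\,\cdot}$.

We call $e$ {\it disassortative} if
\begin{equation}
\label{eq:neg}
\sum_{k\ge x}\sum_{l\ge y}e_{kl}\le Q_xQ_y\qquad\text{for all }x,y .
\end{equation}
This is negative quadrant dependence~\cite{lehmann}. It says that any
two bounded increasing functions of the two end degrees have
non-positive covariance, and it requires no finite moments. The
{\it strength} of a mixing matrix is
$\frac12\sum_{k,l}|e_{kl}-q_kq_l|$, its total variation distance from
the uncorrelated one.

A VC is a set of vertices meeting every edge. Its complement is an
independent set, so a minimal VC has $N-\alpha(G)$ vertices, where
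$\alpha$ is the independence number. An algorithm leaving the set $I$
uncovered has {\it error} $\mathbb E[\alpha(G)-|I|]/N$. Upper bounds
on the error refer to the upper limit as $N\to\infty$, and lower
bounds to the lower limit.

GLR~\cite{weigt,VW} repeatedly picks a vertex of smallest current
degree, covers its neighbors, and deletes them together with the
picked vertex. Ties may be broken in any way. The {\it core} is what
remains when, for the first time, no vertex of degree at most one is
available. A {\it local algorithm}~\cite{gamarnik,rahman} gives each
vertex an independent uniform label in $[0,1]$. It decides whether to
cover a vertex by a measurable function of its labeled neighborhood of
fixed radius, and it must always return a VC. The radius and the rule
may depend on $e$, but not on $N$. Our results are the following.

\medskip\noindent
{\bf Theorem 1.} {\it If $\gamma\ge4$ and $e$ is disassortative, the
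expected size of the core is $o(N)$, and GLR has error zero.}

\medskip\noindent
{\bf Theorem 2.} {\it For each $\gamma>2$ there is $c_1>0$ with the
following property. For every sufficiently small $\eta>0$, there is a
mixing matrix of strength at most $\eta$ on which GLR and all local
algorithms have error at least $c_1\eta^{\gamma/(\gamma-1)}$. If
$\gamma<4$, this matrix can be chosen disassortative.}

\medskip\noindent
{\bf Theorem 3.} {\it For each $\gamma>2$ there is $c_2<\infty$ with
the following property. For every $\eta>0$ and every mixing matrix of
strength at most $\eta$, some local algorithm has error at most
$c_2\eta^{\gamma/(\gamma-1)}$.}
\medskip

The value four has a simple origin. By Eq.~(\ref{eq:neg}), a vertex of
degree $k$ has on average at most $kQ_k^2/q_k\asymp k^{4-\gamma}$
neighbors of degree $k$ or more. For $\gamma<4$ this leaves room for a
hard random graph among the hubs of a single degree. For $\gamma\ge4$
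it does not, but one still has to exclude a core spread over many
degrees.

We start from the recursion underlying leaf removal~\cite{karp,liu},
which we derive in the form needed here. Every directed edge $i\to j$
is {\it undecided} at time $0$. At time $t\ge1$ it is {\it free} if
all edges $i'\to i$ with $i'\ne j$ are blocked at time $t-1$. It is
{\it blocked} if one of them is free at time $t-1$, and undecided
otherwise. By induction, a decided edge keeps its state. On the
limiting tree, take the edge from a vertex of degree $k$ to its
parent. Let $a_k$ be the probability that it eventually becomes free,
and $b_k\ge a_k$ the probability that it is never blocked. Then
$a_1=b_1=1$ and
\begin{equation}
\label{eq:rec}
\begin{aligned}
a_k&=(1-v_k)^{k-1},\qquad & v&=Pb,\\
b_k&=(1-u_k)^{k-1}, & u&=Pa .
\end{aligned}
\end{equation}
For $u=v$ this is the replica-symmetric equation of Ref.~\cite{VW}.

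A {\it round} of leaf removal lists all vertices of current degree at
most one and picks them in the order of their labels, skipping those
already deleted. Performing $t$ rounds and then covering all remaining
vertices is a local algorithm.

\medskip\noindent
{\bf Lemma.} {\it If $a=b$, the error of this local algorithm tends to
zero as $t\to\infty$. Moreover, the core has expected size $o(N)$, and
GLR has error zero.}
\medskip

To prove this, let $V_0$ be the set of all vertices. For $t\ge1$ let
$V_t$ be the set remaining after $t$ rounds or, for the second
assertion, the core. In both cases each vertex of $V_t$ has at least
two neighbors in $V_{t-1}$. Only picks of degree at most one are
involved. Call a picked leaf and the vertex it covers {\it partners}.

A joint induction on time shows that an edge from a picked vertex to
its partner is never blocked, and that an edge from a covered vertex
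to a non-partner is never free. The first statement follows from the
second because all neighbors of a picked vertex are covered. The
second follows from the first by looking at the edge arriving from the
partner.

A further induction shows that all edges leaving a vertex $i\in V_t$
are undecided at time $t$. Indeed, each neighbor of $i$ lies in
$V_{t-1}$ or is a covered non-partner. Thus, at time $t-1$, no edge
entering $i$ is free and at least two are undecided. If $a=b$, the
probability that the root of the tree receives an edge undecided at
time $t-1$ tends to zero. Hence
$\lim_t\limsup_N\mathbb E|V_t|/N=0$. Picks of degree at most one can
always be completed to a minimal VC~\cite{bauer}, so any completion
exceeds the optimum by at most $|V_t|$. This proves the Lemma.

Let us now prove Theorem 1, beginning with the numerical consequences
of Eq.~(\ref{eq:neg}). It gives $\sum_{l\ge y}P_{kl}\le(Q_k/q_k)Q_y$.
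Both $Q_k/q_k$ and $Q_y$ are non-increasing in $\gamma$, so we may
bound them by their values at $\gamma=4$. The Euler-Maclaurin formula
yields
\begin{gather*}
0\le\sum_{l\ge k}l^{-3}-\frac1{2k^2}-\frac1{2k^3}\le\frac1{4k^4},\\
\sum_{l\ge k}l^{-2}\le\frac1k+\frac1{2k^2}+\frac1{6k^3}.
\end{gather*}
With $R_k=k/2+1/2+1/(4k)$, every non-decreasing function $\varphi\ge0$
therefore satisfies
\begin{equation}
\label{eq:test}
\sum_lP_{kl}\,\varphi(l)\le\frac{R_k}{\zeta(3)}
\sum_l\frac{\varphi(l)}{l^3}.
\end{equation}
Define $\rho_k=\sum'_{l\ge k}P_{kl}$ and
$\sigma_k=\sum'_{l\ge k}(l-1)P_{kl}$, where the prime means that the
term $l=k$ is halved. For $k\ge3$, Eq.~(\ref{eq:test}) gives
\begin{align}
(k-1)\rho_k&\le\frac{(k-1)R_k(R_k-\frac12)}{\zeta(3)k^3}\nonumber\\
&\le\frac{(1-\frac1{2k^2})(1+\frac1{2k^2})}{4\zeta(3)}<0.208,
\label{eq:rho}\\
\sigma_k&\le\frac{R_k}{\zeta(3)}
\Big(\frac1k-\frac1{2k^2}+\frac1{6k^3}\Big)\nonumber\\
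&\le\frac{1+\frac1{2k}+\frac1{6k^2}}{2\zeta(3)}<\frac12 .
\label{eq:sigma}
\end{align}
It also gives $r_k:=1-P_{k1}\le0.1681\,R_k$. In particular,
\begin{equation}
\label{eq:table}
\begin{array}{c|cccccc}
k&2&3&4&5&6&7\\ \hline
r_k\le&.274&.351&.431&.513&.596&.679
\end{array}
\end{equation}

Put $f=b-a$ and $m=(a+b)/2$, so that $f_1=0$. For $k\ge2$, let $w_k$
be the mean of $(k-1)(1-x)^{k-2}$ over $x\in[u_k,v_k]$, or its value
at $u_k$ if $u_k=v_k$. Equation~(\ref{eq:rec}) becomes
$f_k=w_k(Pf)_k$. We show that $f=0$ by a Schur test whose weights
depend on the unknown solution itself. For $2\le k\le l$ set
\begin{equation}
\label{eq:weights}
\frac1{\theta_{kl}}=0.65\,m_k+\frac{0.55}{l-1}.
\end{equation}
Using $2f_kf_l\le\theta_{kl}f_k^2+f_l^2/\theta_{kl}$ for $k<l$, we
find
\begin{equation}
\label{eq:schur}
\sum_{k:f_k>0}\frac{q_kf_k^2}{w_k}=\sum_{k,l}e_{kl}f_kf_l
\le\sum_{k\ge2}q_kf_k^2\Lambda_k,
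\end{equation}
where
\[
\Lambda_k=P_{kk}+\sum_{l>k}P_{kl}\theta_{kl}
+\sum_{2\le j<k}\frac{P_{kj}}{\theta_{jk}} .
\]
The middle sum in Eq.~(\ref{eq:schur}) is at most one. Hence $f=0$
follows once $w_k\Lambda_k<1$ is known for every $k\ge2$. For $k\ge3$,
the inequality $2\le\theta_{kk}+1/\theta_{kk}$ gives
\begin{align}
\Lambda_k\le{}&\min\Big\{\frac{\rho_k}{0.65\,m_k},
\frac{\sigma_k}{0.55}\Big\}\nonumber\\
&+\sum_{j=2}^kP_{kj}\Big(0.65\,m_j+\frac{0.55}{k-1}\Big),
\label{eq:lambda}
\end{align}
where the first entry of the minimum is omitted if $m_k=0$. We treat
three ranges of $k$ in turn.

For $k=2$ we have $w_2=1$. Apply Eq.~(\ref{eq:test}) with
$\varphi(1)=0$, $\varphi(2)=1$ and $\varphi(l)=(l-1)/0.55$ for
$l\ge3$. The result is
$\Lambda_2\le1.625\,(0.104+0.265/0.55)<0.96$.

For $3\le k\le7$ we use $1-u_j\le r_j$, which follows from $a_1=1$. By
Eq.~(\ref{eq:table}), $m_j\le r_j^{j-1}\le0.274$ for $2\le j\le7$.
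Also $w_k\le(k-1)r_k^{k-2}\le0.87$ and $r_k/(k-1)\le0.176$. The three
contributions to Eq.~(\ref{eq:lambda}) are thus at most $0.910$,
$0.121$ and $0.097$. Consequently
$w_k\Lambda_k\le0.87\times1.128<0.99$.

For $k\ge8$ we drop the index $k$ and write $d=k-1\ge7$,
$g(x)=d(1-x)^{d-1}$, $y=m^{1/d}$ and $\bar x=(u+v)/2$. We claim that
\begin{equation}
\label{eq:two}
w\le d\,y^{d-1},\qquad w\bar x\le\min\{1-m,\tfrac12\}.
\end{equation}
Convexity of $g$ gives $w\le d(a^{1-1/d}+b^{1-1/d})/2$, and concavity
of the power gives the first bound. Since $g$ decreases, its means
over $[0,u]$ and $[0,v]$ are at least $w$. Hence $wu\le1-b$ and
$wv\le1-a$, so that $w\bar x\le1-m$.

For the bound $1/2$ in Eq.~(\ref{eq:two}), write
$g(x)=\int_0^1(\xi-x)_+\,g''(\xi)\,d\xi$. Here $g''\ge0$ and
$\int_0^1\xi^2g''(\xi)\,d\xi=2$. It thus suffices that $\bar x$ times
the mean of $(\xi-x)_+$ over $[u,v]$ is at most $\xi^2/4$. This
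product is zero for $\xi\le u$ and equals $\bar x(\xi-\bar x)$ for
$\xi\ge v$. For $u<\xi<v$ it equals
\[
\frac{(\xi-u)^2}{4}\,\frac{v+u}{v-u}\le
\frac{(\xi-u)^2}{4}\,\frac{\xi+u}{\xi-u}\le\frac{\xi^2}4 .
\]

Since $\sum_jP_{kj}m_j=\bar x$, Eqs.~(\ref{eq:rho}), (\ref{eq:sigma}),
(\ref{eq:lambda}) and (\ref{eq:two}) combine to
\begin{align}
w\Lambda\le{}&0.65\min\{1-m,\tfrac12\}+0.55\,y^{d-1}\nonumber\\
&+\min\{0.32/y,\ d\,y^{d-1}/1.1\}.
\label{eq:final}
\end{align}
If $m\ge1/2$, then $1/y\le2^{1/7}<1.105$, and the right side is at
most $0.65(1-m)+1.105\,(0.55m+0.32)<0.99$. If $y\le0.6$, it is at most
$0.325+(0.55+7/1.1)\,0.6^6<0.65$. In the remaining range
$0.6\le y\le2^{-1/d}$ it is at most $0.325+0.55\,y^{d-1}+0.32/y$. This
function is convex, below $0.89$ at the left end and below $0.99$ at
the right end. Thus $w_k\Lambda_k<1$ for all $k\ge2$. It follows that
$a=b$, and the Lemma completes the proof of Theorem 1.

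Theorem 1 is not explained by an absence of percolation. At $\gamma=4$
take degrees $D_i=2^iD$, $1\le i\le J$, with $2^J\le D$. Set
$e_{D_iD_j}=(D_iD_j)^{-2}/20$, and join all other half-edges of
non-leaves to leaves. This matrix is disassortative because
$Q_k\ge1/(2\zeta(3)k^2)$. Its branching matrix $(D_i-1)P_{D_iD_j}$ has
rank one and trace at least $J/40$. The tree can therefore be
arbitrarily far above the percolation threshold.

We turn to Theorem 2. As in the worst-case reductions of
Refs.~\cite{ferrante,chauhan}, we place a hard graph inside an
otherwise easy power-law network. Here this has to be achieved by a
small change of the mixing matrix alone, while preserving
Eq.~(\ref{eq:neg}).

Fix a large constant $\lambda$, and then take $D$ large. Implied
constants may depend on $\gamma$ and $\lambda$. Let $A$, $B$ and $C$
be the sets of vertices of degrees
\[
D_A=D,\qquad D_B=\lceil\lambda^{1/\gamma}D\rceil,\qquad D_C=D+1 .
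\]
With $n=Np_D$, their sizes are $n$, $n/\lambda$ and $n$, up to factors
$1+O(1/D)+o(1)$. Let $\lambda_{AA}=\lambda^2$,
$\lambda_{AB}=\lambda_{BA}=\lambda^3$ and $\lambda_{CC}=\lambda$, and
let all other $\lambda_{ij}$ vanish. Vertices of degree
$h=\lfloor D^{1/\gamma}\rfloor$ will be called {\it shields}, and $T$
denotes the set of degrees above $D_B$. Starting from $q_kq_l$, we
modify the block $k,l\ge2$ symmetrically in three steps.

{\it (i)} Erase the rows and columns $D_A$, $D_B$ and $D_C$.

{\it (ii)} Set $e_{D_iD_j}=\lambda_{ij}p_{D_i}p_{D_j}/(c\,p_D)$. The
total mass added is $O(D^{-\gamma})$. If $\gamma<4$, remove the same
mass proportionally from $T\times T$. This is possible because that
block has mass of order $D^{4-2\gamma}\gg D^{-\gamma}$.

{\it (iii)} Set $e_{D_ih}=q_{D_i}-\sum_je_{D_iD_j}>0$. Remove the same
total mass, which is $O(D^{1-\gamma})$, proportionally from
$T\times\{h\}$. That block has mass of order $D^{1-\gamma+1/\gamma}$,
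which suffices.

Finally, choose the entries $e_{1k}=e_{k1}$ so as to restore all row
sums. They vanish for $k=D_A,D_B,D_C$. For every other $k\ge2$ the row
sum inside the block has not increased, so $e_{1k}\ge q_1q_k$. The
changes total $O(D^{1-\gamma})$ in absolute value. Hence $e_{11}>0$,
and $e$ is a mixing matrix of strength $O(D^{1-\gamma})$.

For $\gamma<4$, we have only deleted mass from the block $k,l\ge2$ or
moved it to positions where neither coordinate is larger. Neither
operation increases the left side of Eq.~(\ref{eq:neg}) for $x,y\ge2$.
For $x=1$ or $y=1$ that condition is an identity. So $e$ is
disassortative. It remains to bound the errors from below by
$p_D/(8\lambda)$. Theorem 2 then follows by taking $D$ to be a
suitable constant times $\eta^{-1/(\gamma-1)}$.

Let $H$ be the graph on $A\cup B\cup C$ in which vertices of classes
$i$ and $j$ are joined independently with probability
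$\lambda_{ij}/n$. The edges of $G$ among these classes can be
generated by $O(n)$ uniform draws of half-edges, a draw being repeated
whenever it hits a used half-edge. Each class has order $Dn$
half-edges, so on average $O(n/D)$ draws are repeated. The first
attempts give independent uniform pairs of vertices, in numbers
matching the edge counts of $H$ up to $o(n)$. We can thus couple $G$
and $H$ so that, on average, they differ in $O(n/D)$ edges on these
classes.

All but $o(N)$ of the other edges at these classes lead to shields.
Since $P_{h1}\ge q_1$, a shield reached in this way lacks a leaf
neighbor with limiting probability at most $(1-q_1)^{h-1}$. Call a
vertex of $A\cup B\cup C$ {\it ordinary} if its neighbors in $G$ are
exactly its neighbors in $H$ together with some shields that have leaf
neighbors. Let $X$ be the set of its other vertices. For large $N$,
\begin{equation}
\label{eq:X}
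\frac{\mathbb E|X|}{n}=O\big(D^{-1}+D(1-q_1)^{h-1}\big)=O(1/D).
\end{equation}

Let $U$ be either $C$ or $A\cup B$. Every independent set $I$ of $G$
satisfies
\begin{equation}
\label{eq:exchange}
\alpha(G)-|I|\ge\alpha(H[U])-|I\cap U|-|X| .
\end{equation}
To see this, replace each shield in $I$ that has a leaf neighbor by
such a leaf. Then replace $I\cap U$ by the ordinary vertices of a
largest independent set of $H[U]$. The resulting set is independent in
$G$.

The class $C$ defeats all local algorithms. We use two known facts,
valid for all sufficiently large $\mu$. First, an Erd\H{o}s-R\'enyi
graph of mean degree $\mu$ has, with high probability, an independent
set of density at least $1.95\ln\mu/\mu$~\cite{frieze}. Second, a
local algorithm on the Galton-Watson tree with Poisson$(\mu)$
offspring leaves the root uncovered with probability at most
$1.1\ln\mu/\mu$, whatever its radius (Theorem 4.1 of
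Ref.~\cite{rahman}). The first fact gives
$\alpha(H[C])\ge1.9\,n\ln\lambda/\lambda$ with high probability.

To transfer the second fact, put $k=D_C$. Since $kP_{kk}\to\lambda$ as
$D\to\infty$, we can choose $\mu=\lambda+O(1/D)$ with
$(\mu/k)\exp(-2\mu/k)=P_{kk}$. In the Poisson tree, let each vertex
assign each incident edge to one of $k$ slots, independently and
uniformly. Keep an edge only if it is alone in its slot at both ends.
As the component of the root is explored, each new slot contains a
kept edge independently with probability $P_{kk}$. Fill every other
slot with an independent labeled copy of the branch of our limiting
tree that starts at a shield. The component of the root is then
exactly our limiting tree, conditioned on root degree $k$.

Run the given local algorithm on these components, and in addition
cover both ends of every discarded edge. All the extra randomness can
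be read from the vertex labels, so this is a local algorithm on the
Poisson tree. The root meets a discarded edge with probability at most
$2\mu^2/k$. The given algorithm therefore leaves a vertex of $C$
uncovered with limiting probability at most $1.1\ln\mu/\mu+2\mu^2/k$.
Hence $\mathbb E|I\cap C|\le1.2\,n\ln\lambda/\lambda$ for large $D$
and $N$. By Eqs.~(\ref{eq:X}) and (\ref{eq:exchange}), its error is at
least $p_D\ln\lambda/(2\lambda)\ge p_D/(8\lambda)$.

GLR is sequential and needs its own argument. The classes $A$ and $B$
form a random version of the familiar traps for minimum-degree
heuristics~\cite{halldorsson}: the set $B$ is independent in $H$, but
GLR is drawn into $A$. Let $K=\lceil10n/\lambda^3\rceil$. With high
probability $H$ has the following properties.

{\it (a)} The degrees of the vertices of $A$ sum to at most
$3\lambda^2n$.

{\it (b)} $\alpha(H[A])\le n/(4\lambda)$.

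{\it (c)} For any $K$ vertices of $A$, at most $n/(4\lambda)$ vertices
of $B$ are adjacent to none of them.

{\it (d)} More than $n$ edges join any $K$ vertices of $B$ to any set
of at least $n/2$ vertices of $A$.

The sum in {\it (a)} is concentrated around its mean, which is close
to $2\lambda^2n$. Union bounds show that {\it (b)}, {\it (c)} and
{\it (d)} fail with probabilities at most
\begin{gather*}
\binom{|A|}{\lceil n/(4\lambda)\rceil}\exp[-n/32+o(n)],\\
\binom{|A|}{K}2^{|B|}\exp(-2.5\,n/\lambda),\qquad
2^{|A|+|B|}\exp(-2n),
\end{gather*}
respectively. The last one uses the Chernoff bound for a binomial
variable of mean at least $5n$. For large $\lambda$ all three tend to
zero. By Eq.~(\ref{eq:X}) and Markov's inequality, for large $D$ and
$N$ there is probability at least $1/2$ that {\it (a)}--{\it (d)} hold
and $|X|\le K$. We work on this event.

A shield with a leaf neighbor can be picked only when that leaf is its
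last remaining neighbor. Ordinary vertices of $A$ are therefore
deleted only through picks in $A\cup B$. As long as at least $n/2$ of
them remain, the smallest current degree is at most $6\lambda^2$.
Indeed, it is at most one if a shield with a leaf neighbor remains,
and otherwise {\it (a)} applies. Since $3K(6\lambda^2+1)<n/4$,
induction shows that GLR makes at least $3K$ picks in $A\cup B$, and
that a set $A'$ of at least $n/2$ ordinary vertices of $A$ survives
the first $3K$.

At most $K$ of these $3K$ picks lie in $X$. Fewer than $K$ are
ordinary vertices of $B$, since $K$ such picks would send at most
$6\lambda^2K<n$ edges to $A'$, contrary to {\it (d)}. So at least $K$
are ordinary vertices of $A$. By {\it (c)}, the final uncovered set
satisfies $|I\cap B|\le n/(4\lambda)$. By {\it (b)}, it satisfies
$|I\cap A|\le n/(4\lambda)+K$. Equation~(\ref{eq:exchange}) now yields
\[
\alpha(G)-|I|\ge|B|-\frac n{2\lambda}-2K\ge\frac n{4\lambda}.
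\]
The error of GLR is thus at least $p_D/(8\lambda)$, and Theorem 2 is
proved.

Theorem 3 states that no other construction has a larger order of
effect on the best local algorithm. To prove it, we cover the vertices
whose degrees mix atypically and apply leaf removal to the rest. Let
$\varepsilon>0$ be a small constant depending only on $\gamma$. We may
assume $\eta\le\varepsilon^2$, since the error never exceeds one. Let
$Y$ be the set of degrees $k$ with
$\frac12\sum_l|P_{kl}-q_l|>\varepsilon$. By Markov's inequality,
$\sum_{k\in Y}q_k\le\eta/\varepsilon\le\varepsilon$. In particular,
each $k\in Y$ has $q_k\le\eta/\varepsilon$, and hence
$1/k=O(\eta^{1/(\gamma-1)})$. Covering all vertices with degree in $Y$
therefore costs at most
\begin{equation}
\label{eq:cost}
\sum_{k\in Y}p_k=c\sum_{k\in Y}\frac{q_k}k
=O\big(\eta^{\gamma/(\gamma-1)}\big)
\end{equation}
per vertex. For the remaining network, Eq.~(\ref{eq:rec}) holds for
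$k\notin Y$, with $a_k=b_k=0$ for $k\in Y$. The proof of the Lemma is
unchanged, so it suffices to show that $a=b$ and to take enough
rounds.

Let $F(x)=\sum_kq_k(1-x)^{k-1}$ on $[0,1]$, continued as a constant on
either side. Since $q_k$ is strictly decreasing,
\begin{equation}
\label{eq:xF}
xF(x)=q_1-\sum_{k\ge1}(q_k-q_{k+1})(1-x)^k
\end{equation}
has positive derivative on $(0,1)$. The equations $x=F(x')$ and
$x'=F(x)$ imply $xF(x)=x'F(x')$. They thus force $x=x'=x_*$, the
unique fixed point of $F$, which lies in $(0,1)$. The positive
derivative at $x_*$ also gives $|F'(x_*)|<1$. Fix $x_0\in(0,x_*)$ with
$|F'(x_0)|<1$.

Put $\bar u=\sum_lq_la_l$ and $\bar v=\sum_lq_lb_l$. For $k\notin Y$
we have $|u_k-\bar u|\le\varepsilon$ and
$|v_k-\bar v|\le\varepsilon$. Therefore
\[
F(\bar v+\varepsilon)-\varepsilon\le\bar u\le F(\bar v-\varepsilon),
\]
and the same holds with $\bar u$ and $\bar v$ exchanged. By
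compactness, $\bar u$ and $\bar v$ tend to $x_*$ as
$\varepsilon\to0$, uniformly in $e$. For small $\varepsilon$ we thus
have $u_k\ge x_0$ for all $k\notin Y$.

The sequence $W_l=(l-1)(1-x_0)^{l-2}$ is bounded, and
$\sum_lq_lW_l=|F'(x_0)|$. With $z=\sup_{k\notin Y}(v_k-u_k)$, the mean
value theorem gives $b_l-a_l\le W_lz$ for all $l$. Consequently
\[
z\le z\sup_{k\notin Y}\sum_lP_{kl}W_l
\le z\big(|F'(x_0)|+\varepsilon\sup_lW_l\big).
\]
For small $\varepsilon$ the last factor is below one. Hence $z=0$ and
$a=b$, which proves Theorem 3.

Measured exponents usually lie between two and three, well inside the
range where Eq.~(\ref{eq:neg}) gives no guarantee. One may ask whether
a stronger notion of negative correlation would help, since in our
example the neighbor degree does not decrease monotonically with $k$.
The strongest choice takes the two end degrees to be the $\xi$- and
$(1-\xi)$-quantiles of $q$, with $\xi$ uniform on $(0,1)$. It
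minimizes all the sums in Eq.~(\ref{eq:neg}) at once, and the neighbor
degree is then stochastically decreasing in $k$.

Even this choice defeats local algorithms at certain exponents. For a
given $k_0\ge2$, the difference $\sum_{k<k_0}q_k-\sum_{k>k_0}q_k$ is
continuous in $\gamma$, tends to $-1$ as $\gamma\downarrow2$, and is
positive at $\gamma=3$. At an exponent in $(2,3)$ where it vanishes,
$e_{k_0k_0}=q_{k_0}$. The vertices of degree $k_0$ then form a
separate random regular graph, up to $o(N)$ edges. Its independence
ratio is $(2+o(1))\ln k_0/k_0$ as $k_0\to\infty$~\cite{luczak},
whereas local algorithms reach at most $(1+o(1))\ln k_0/k_0$ (Theorem
2.1 of Ref.~\cite{rahman}). For large $k_0$, every local algorithm
thus has positive error. In all our examples the hard part is a very
small fraction of the network. They show what the sign of the
correlations cannot ensure, and do not predict large errors on any
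particular measured network.

In conclusion, on pure power-law networks negative quadrant dependence
guarantees the asymptotic optimality of generalized leaf removal
exactly when $\gamma\ge4$. For every $\gamma>2$, correlations of small
strength $\eta$ can impose an error of order
$\eta^{\gamma/(\gamma-1)}$ on the best local algorithm, and no more.
For $\gamma<4$, negative correlations already achieve this order.
Theorems 1 and 3 use the power law down to degree one, and we make no
claim for distributions that share only its tail. By
Eq.~(\ref{eq:exchange}), any algorithm beating the bound of Theorem 2
on our example must find independent sets of well over half the
optimal size in the Erd\H{o}s-R\'enyi graph $H[C]$. We know of no
polynomial-time method for that task.

\begin{thebibliography}{99}

\bibitem{ferrante} A. Ferrante, G. Pandurangan, and K. Park,
Theor. Comput. Sci. {\bf 393}, 220 (2008).

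\bibitem{karp} R. M. Karp and M. Sipser, in {\it Proc. 22nd IEEE
Symposium on Foundations of Computer Science} (1981), p. 364.

\bibitem{bauer} M. Bauer and O. Golinelli, Eur. Phys. J. B {\bf 24},
339 (2001).

\bibitem{liu} Y.-Y. Liu, E. Cs\'oka, H. Zhou, and M. P\'osfai,
Phys. Rev. Lett. {\bf 109}, 205703 (2012).

\bibitem{jonckheere} M. Jonckheere and M. S\'aenz, arXiv:1808.10358.

\bibitem{takabe} S. Takabe and K. Hukushima, arXiv:1605.04679.

\bibitem{pastor} R. Pastor-Satorras, A. V\'azquez, and A. Vespignani,
Phys. Rev. Lett. {\bf 87}, 258701 (2001).

\bibitem{newman} M. E. J. Newman, Phys. Rev. Lett. {\bf 89}, 208701
(2002).

\bibitem{boguna} M. Bogu\~n\'a, R. Pastor-Satorras, and A. Vespignani,
Phys. Rev. Lett. {\bf 90}, 028701 (2003).

\bibitem{goltsev} A. V. Goltsev, S. N. Dorogovtsev, and
J. F. F. Mendes, Phys. Rev. E {\bf 78}, 051105 (2008).

\bibitem{VW} A. V\'azquez and M. Weigt, Phys. Rev. E {\bf 67}, 027101
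(2003), arXiv:cond-mat/0207035.

\bibitem{lehmann} E. L. Lehmann, Ann. Math. Statist. {\bf 37}, 1137
(1966).

\bibitem{weigt} M. Weigt, Eur. Phys. J. B {\bf 28}, 369 (2002).

\bibitem{gamarnik} D. Gamarnik and M. Sudan, arXiv:1304.1831.

\bibitem{rahman} M. Rahman and B. Vir\'ag, Ann. Probab. {\bf 45}, 1543
(2017), arXiv:1402.0485.

\bibitem{chauhan} A. Chauhan, T. Friedrich, and R. Rothenberger,
arXiv:1610.04217.

\bibitem{frieze} A. M. Frieze, Discrete Math. {\bf 81}, 171 (1990).

\bibitem{halldorsson} M. M. Halld\'orsson and J. Radhakrishnan,
Algorithmica {\bf 18}, 145 (1997).

\bibitem{luczak} A. M. Frieze and T. {\L}uczak, J. Combin. Theory
Ser. B {\bf 54}, 123 (1992).

\end{thebibliography}

\end{document}
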